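\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\bm{f}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\dmax}{d^{\max}}
\newcommand{\wmin}{w^{\min}}

\begin{document}
\title{Budget-constrained Edge Resource Rental: A Short Regret Proof via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application provider that rents edge servers under a budget has to learn the demand at each site from its own rentals. For this task Chen and Xu proposed the bandit algorithm COERR and bounded its regret by $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$, where $D$ is the context dimension and $\alpha$ is the H\"older exponent of the mean demand. This paper gives a short proof of that bound, for the same algorithm and parameters and with the same leading term. The only probabilistic step is a one-line variance recursion. No concentration inequality, union bound or classification of rental decisions is needed. The resulting bound is explicit, requires only bounded variance, and is free of the original term proportional to the number of rental decisions. The guarantees for general estimators and for approximate optimization follow from the same lemmas.
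\end{abstract}

\section{Introduction}
Shared edge platforms let an Application Service Provider (ASP) run its service near its users. A budget limits the sites it can rent, and a site reveals its demand only while it is rented. Chen and Xu \cite{source} model this as a Contextual Combinatorial Multi-armed Bandit (CC-MAB) and solve it with Context-aware Online Edge Resource Rental (COERR). The algorithm divides the context space into hypercubes, gathers a prescribed number of samples in each, and otherwise acts greedily. Their main result \cite[Theorem 2]{source} is a sublinear regret bound.

However, the analysis is much longer than the algorithm. Firstly, it sorts the rental decisions into suboptimal and near-optimal ones, covers each suboptimal choice by three events, and tunes three auxiliary parameters so that one event is empty. Secondly, it applies a tail bound for a fixed sample size to COERR's sample means. Their sample sizes depend on the data, because greedy rentals also yield samples, so a complete proof along these lines needs a further argument. Our contributions are as follows.

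1) We prove the main theorem from three short lemmas. One counts the exploration slots, one bounds the loss of a greedy decision by the estimation error, and one bounds the expectation of that error. The idea of the last is to divide the accumulated noise by the sample size \emph{plus the exploration threshold}. The second moment of this ratio telescopes however the samples were chosen.

2) We obtain a finite-time bound under a variance assumption alone. It has no term proportional to the size of the decision set, which is exponential in the number of sites. It also shows that the factor $\log T$ disappears when the logarithm is removed from the threshold.

3) We derive the other two theorems of \cite{source}, correcting one term in the first, and we treat contexts that react to past demand. None of this is needed for the main theorem.

Section \ref{sec:related} discusses earlier analyses and Section \ref{sec:model} fixes the model. Section \ref{sec:main} contains the proof, Section \ref{sec:ext} the extensions, and Section \ref{sec:conclusion} concludes. The appendices show that two points on which we make the statements of \cite{source} precise cannot be ignored.

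\section{Related Work}\label{sec:related}
The combination of a uniform partition with a control function, and its analysis through suboptimal and near-optimal actions, appear in the work of Tekin and van der Schaar \cite{tekin}. They were carried over to caching \cite{muller}, submodular rewards \cite{volatile} and edge service placement \cite{seen}. We keep the counting argument of this line of work (Lemma \ref{lem:explore}) and replace the rest. Better rates are available through adaptive discretization \cite{nika} or regression oracles \cite{qin}, but those results concern other algorithms.

Bounding the loss of a greedy decision by its estimation error (Lemma \ref{lem:exploit}) is a classical device, used for plug-in classifiers \cite{dgl} and for bandits with covariates \cite{yang}. Combined with the textbook ``clean event'' method \cite{slivkins}, it gives the shortest route to the theorem that we know of from existing analyses. That route still needs an exponential tail bound, a confidence radius, a union bound over the possible sample sizes, and a separate charge for the failure event. Lemma \ref{lem:mean} replaces all four. The analysis of $\varepsilon$-greedy in \cite{foster} also works through squared errors, but it relies on random exploration and an online regression guarantee.

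Heavy-tailed rewards are treated in \cite{vakili} for a deterministic exploration schedule. Shin, Ramdas and Rinaldo \cite{shin} bound the risk of sample means under more general adaptivity than ours; their finite-moment theorem uses more than two moments and loses a logarithm. The recursion in Lemma \ref{lem:mean} is of the kind used by H\'ajek and R\'enyi \cite{hajek} and, for adaptive designs, by Lai and Wei \cite{lai}. Adding a constant to the sample size is ridge regularization, as in \cite{abbasi}. We claim no novelty for these tools. Our contribution is to use the exploration threshold as the regularizer, in the analysis only, and so reduce the theorem to a variance computation.

\section{System Model}\label{sec:model}
\subsection{Resource Rental and ASP Utility}
We follow the model of \cite{source}. There are $N$ small-cell base stations (SBSs) and $T$ time slots. In slot $t$ the ASP rents a capacity $f_n^t$ at SBS $n$ from a finite set $F_n$, which contains $0$ and has smallest positive element $f_n^{\min}$. The price $w_n(\cdot)$ is non-decreasing with $w_n(0)=0$. A decision $\f\in\mathcal F=\prod_nF_n$ is \emph{feasible} if $\sum_nw_n(f_n)\le B$. Let $\wmin=\min_nw_n(f_n^{\min})>0$. As is implicit in \cite{source}, every SBS is affordable, i.e., $w_n(f_n^{\min})\le B$; otherwise COERR would never stop exploring.

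A task has a known delay $d_0^t\in[0,\dmax]$ in the cloud and $d_n^t(f)\in[0,\dmax]$ at SBS $n$ with capacity $f>0$. The delay reduction is $\Delta_n^t(f)=d_0^t-d_n^t(f)$ for $f>0$, and $\Delta_n^t(0)=0$. All delay reductions of slot $t$ therefore lie in
\[
J^t=[d_0^t-\dmax,\;d_0^t],
\]
an interval of length $\dmax$ that contains $0$. Capacity $f$ serves at most $\lmax(f)\in[0,\lmax]$ tasks, and the utility under a demand vector $\bm\lambda\in\mathbb R^N$ is
\[
U^t(\f;\bm\lambda)=\sum\nolimits_{n=1}^N\min\{\lambda_n,\lmax(f_n)\}\,\Delta_n^t(f_n).
\]

\subsection{Context and Service Demand}
Before deciding, the ASP sees a context $x_n^t\in[0,1]^D$ for each SBS. Afterwards it sees the demand $\lambda_n^t$ wherever $f_n^t>0$. The contexts and delays form an arbitrary sequence that is fixed in advance, as they are treated in the proofs of \cite{source}. Section \ref{sec:adaptive} lifts this restriction.

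Let $\cH^t$ be the history up to and including the choice of $\f^t$. The demands satisfy
\begin{equation}\label{eq:noise}
\E[\lambda_n^t\mid\cH^t]=\mu_n(x_n^t)\ge0,\qquad \operatorname{Var}(\lambda_n^t\mid\cH^t)\le\nu^2 .
\end{equation}
This covers both demand models mentioned in \cite{source}: normal demands, and demands in $[0,\lmax]$, for which $\nu=\lmax/2$. The SBSs need not be independent.

\begin{assumption}[H\"older Condition]\label{ass:holder}
There are $L,\alpha>0$ such that $|\mu_n(x)-\mu_n(x')|\le L\|x-x'\|_2^\alpha$ for all $n,x,x'$.
\end{assumption}

\section{Regret of Edge Resource Rental as a CC-MAB}\label{sec:main}
\subsection{Oracle Solution and Regret}
Let $\bm\mu^t=(\mu_n(x_n^t))_{n=1}^N$. The Oracle takes a feasible decision $\f^{*,t}$ that maximizes $U^t(\cdot\,;\bm\mu^t)$, and the regret is
\begin{equation}\label{eq:regret}
R(T)=\sum\nolimits_{t=1}^Tr^t,\qquad r^t=U^t(\f^{*,t};\bm\mu^t)-U^t(\f^t;\bm\mu^t).
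\end{equation}
In \cite{source} the regret is first written with realized demands. The proof there converts it to \eqref{eq:regret} through the identity
\begin{equation}\label{eq:identity}
\E[U^t(\f;\bm\lambda^t)\mid\cH^t]=U^t(\f;\bm\mu^t),
\end{equation}
which holds when demand never exceeds the rented cap. Under \eqref{eq:identity} the two regrets have the same expectation, so our bounds apply to both. Without it the realized-demand statement is false (Appendix \ref{app:cap}). Our bounds on \eqref{eq:regret} hold whether or not the caps bind.

\subsection{The COERR Algorithm}
The inputs are an integer $h_T\ge1$ and a non-decreasing control function $K(t)\ge0$. The context space is partitioned into $h_T^D$ hypercubes of side $1/h_T$, and $p_n^t$ denotes the one containing $x_n^t$. Each pair of an SBS and a hypercube has a counter of its observed demands. Let $C_n^t$ be the counter of $(n,p_n^t)$ at the start of slot $t$, and let $\hat\lambda_n^t$ be the estimate computed from those observations (arbitrary if there are none). SBS $n$ is \emph{under-explored} if $C_n^t<K(t)$.

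\subsubsection{Exploration}
If some SBS is under-explored, COERR rents $f_n^{\min}$ at the under-explored SBSs, cheapest first, while the budget lasts. If all of them are funded, it spends the remainder on the other SBSs according to the estimates.

\subsubsection{Exploitation}
Otherwise COERR takes a feasible $\f^t$ that maximizes $U^t(\cdot\,;\hat{\bm\lambda}^t)$.

\subsection{Performance Analysis}
Throughout, we write
\[
G=\frac{B\lmax\dmax}{\wmin},\qquad b=LD^{\alpha/2}h_T^{-\alpha}.
\]
A hypercube has diameter $\sqrt D/h_T$, so by Assumption \ref{ass:holder} each $\mu_n$ varies by at most $b$ on it. The first two lemmas hold on every sample path.

\begin{lemma}[Exploration]\label{lem:explore}
Every slot has $r^t\le G$, and there are at most $Nh_T^D\lceil K(T)\rceil$ exploration slots.
\end{lemma}
\begin{proof}
A feasible $\f$ rents at most $B/\wmin$ SBSs. Hence $U^t(\f;\bm\mu^t)$ is a combination of points of $J^t$ with non-negative weights of total at most $M=B\lmax/\wmin$. As $0\in J^t$, it lies in $MJ^t$, an interval of length $G$. Next, each exploration slot increments a counter whose value is below $K(T)$. This happens at most $\lceil K(T)\rceil$ times to each of the $Nh_T^D$ counters.
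\end{proof}

\begin{lemma}[Exploitation]\label{lem:exploit}
In an exploitation slot, $r^t\le\dmax\sum_n|\hat\lambda_n^t-\mu_n(x_n^t)|$.
\end{lemma}
\begin{proof}
Let $g(\bm\lambda)=U^t(\f^{*,t};\bm\lambda)-U^t(\f^t;\bm\lambda)$. In each coordinate, both utilities are continuous and piecewise linear with slopes in $J^t$. So $g$ is $\dmax$-Lipschitz in each coordinate. The choice of $\f^t$ gives $g(\hat{\bm\lambda}^t)\le0$, and therefore $r^t=g(\bm\mu^t)\le g(\bm\mu^t)-g(\hat{\bm\lambda}^t)\le\dmax\|\bm\mu^t-\hat{\bm\lambda}^t\|_1$.
\end{proof}

These lemmas already settle the case of a general estimator. The main theorem in Section \ref{sec:mle} does not use the following assumption or Theorem \ref{thm:general}.

\begin{assumption}[PAC Property]\label{ass:pac}
For all $n$, $t$ and $\epsilon>0$,
$\Pr\{|\hat\lambda_n^t-\mu_n(p_n^t)|>\epsilon\mid C_n^t\}\le\sigma_n(\epsilon,C_n^t)$.
Here $\mu_n(p)$ is an average of $\mu_n$ over $p$, and $\sigma_n$ is non-increasing in its second argument.
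\end{assumption}

\begin{theorem}[General estimators]\label{thm:general}
Under Assumptions \ref{ass:holder} and \ref{ass:pac}, for any function $H(t)>0$,
\[
\E[R(T)]\le GNh_T^D\lceil K(T)\rceil+G\sum_{t=1}^T\sum_{n=1}^N\sigma_n\!\left(\frac{H(t)}{N\dmax},K(t)\right)+\sum_{t=1}^T\bigl(H(t)+N\dmax b\bigr).
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:explore} bounds the exploration regret by the first term. Put $\epsilon=H(t)/(N\dmax)$. By Lemma \ref{lem:exploit}, an exploitation slot has $r^t\le H(t)+N\dmax b$ unless some $n$ has $C_n^t\ge K(t)$ and $|\hat\lambda_n^t-\mu_n(p_n^t)|>\epsilon$. This exception has probability at most $\sum_n\sigma_n(\epsilon,K(t))$ and costs at most $G$.
\end{proof}

Theorem 1 of \cite{source} has an extra factor $2|\mathcal F|$ in the second term, and has $3N\dmax bT+AT^{1+\theta}$ in place of the third. It assumes $2H(t)+2N\dmax b\le At^\theta$ with $\theta<0$ (printed with $h_T^{\alpha}$ for $h_T^{-\alpha}$, which is a stronger condition). Under that condition our third term is at most $\frac A2\sum_{t\le T}t^\theta$. This is at most $AT^{1+\theta}$ for $\theta\ge-1/2$, a range that includes the value used in \cite{source}. For general $\theta$ the sum must be kept, since the printed bound can fail (Appendix \ref{app:theta}).

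\subsection{Main Theorem: Maximum Likelihood Estimator}\label{sec:mle}
From now on $\hat\lambda_n^t$ is the sample mean, which is the maximum likelihood estimator (MLE) used in \cite{source}.

\begin{lemma}[Estimation error]\label{lem:mean}
For all $n$, $t$ and every real $k>0$,
\[
\E\bigl[\,|\hat\lambda_n^t-\mu_n(x_n^t)|\,\mathbf 1\{C_n^t\ge k\}\bigr]\le b+\frac{2\nu}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
Fix $n$ and the hypercube $p=p_n^t$. Let $I_\tau=\mathbf 1\{f_n^\tau>0,\ x_n^\tau\in p\}$, and set
\[
c_\tau=\sum_{i\le\tau}I_i,\qquad S_\tau=\sum_{i\le\tau}I_i\bigl(\lambda_n^i-\mu_n(x_n^i)\bigr),\qquad Z_\tau=\frac{S_\tau}{k+c_\tau}.
\]
The history $\cH^\tau$ determines $S_{\tau-1}$, $I_\tau$ and $c_\tau$. So \eqref{eq:noise} gives
\begin{equation}\label{eq:recursion}
\E[Z_\tau^2\mid\cH^\tau]\le\frac{S_{\tau-1}^2+\nu^2I_\tau}{(k+c_\tau)^2}\le Z_{\tau-1}^2+\frac{\nu^2I_\tau}{(k+c_\tau)^2}.
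\end{equation}
Take expectations and sum over $\tau<t$. We have $Z_0=0$, and $c_\tau$ runs through $1,2,\dots$ on the slots with $I_\tau=1$. Hence
\[
\E[Z_{t-1}^2]\le\nu^2\sum\nolimits_{j\ge1}(k+j)^{-2}\le\nu^2/k,\qquad\text{so}\qquad\E|Z_{t-1}|\le\nu/\sqrt k.
\]
Every observation in $p$ has its mean within $b$ of $\mu_n(x_n^t)$. Thus, when $C_n^t=c_{t-1}\ge k$,
\[
|\hat\lambda_n^t-\mu_n(x_n^t)|\le b+|S_{t-1}|/c_{t-1}\le b+2|Z_{t-1}|.\qedhere
\]
\end{proof}

\begin{theorem}[Regret upper bound]\label{thm:main}
Let $\gamma=\frac{\alpha}{3\alpha+D}$. Run COERR with the MLE, $h_T=\lceil T^{\frac1{3\alpha+D}}\rceil$ and $K(t)=t^{2\gamma}\log t$. Under Assumption \ref{ass:holder}, for every $T\ge1$,
\begin{equation}\label{eq:main}
\E[R(T)]\le\Bigl[2^DNG(\log T+2)+N\dmax\bigl(LD^{\alpha/2}+4\nu\bigr)\Bigr]T^{1-\gamma}.
\end{equation}
In particular, the leading order is
$O\Bigl(\frac{2^DNB\lmax\dmax}{\wmin}\,T^{\frac{2\alpha+D}{3\alpha+D}}\log T\Bigr)$.
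\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:explore} to the exploration slots and to slot $1$, where $K(1)=0$. In any other slot $C_n^t\ge K(t)>0$ for all $n$, so Lemmas \ref{lem:exploit} and \ref{lem:mean} with $k=K(t)$ give
\[
\E[R(T)]\le G\bigl(1+Nh_T^D\lceil K(T)\rceil\bigr)+N\dmax\Bigl(bT+2\nu\sum\nolimits_{t=2}^TK(t)^{-1/2}\Bigr).
\]
Now substitute $h_T^D\le2^DT^{1-3\gamma}$, $\lceil K(T)\rceil\le T^{2\gamma}(\log T+1)$, $b\le LD^{\alpha/2}T^{-\gamma}$ and, since $\gamma<1/3$,
\[
\sum\nolimits_{t=2}^TK(t)^{-1/2}\le\frac{T^{1-\gamma}}{(1-\gamma)\sqrt{\log2}}\le2T^{1-\gamma}.\qedhere
\]
\end{proof}

This completes the proof of \cite[Theorem 2]{source}. The logarithm in $K(t)$ played no useful role in it. With $K(t)=t^{2\gamma}$, the same lines give \eqref{eq:main} with $\log T$ replaced by $1$.

\section{Extension: Approximate Solutions and Reactive Contexts}\label{sec:ext}
\subsection{Performance Analysis with Approximate Solutions}
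Suppose that the per-slot problems are solved only up to a factor $\delta\ge1$. In exploitation this means that $\f^t$ is feasible and $\delta U^t(\f^t;\hat{\bm\lambda}^t)\ge U^t(\f;\hat{\bm\lambda}^t)$ for all feasible $\f$. The $\delta$-regret $R^\delta(T)$ is the sum of $r_\delta^t=\delta^{-1}U^t(\f^{*,t};\bm\mu^t)-U^t(\f^t;\bm\mu^t)$.

\begin{theorem}[$\delta$-regret upper bound]\label{thm:delta}
In the setting of Theorem \ref{thm:main}, $\E[R^\delta(T)]$ satisfies \eqref{eq:main}. If the delay reductions are non-negative, $G$ may be replaced by $G/\delta$.
\end{theorem}
\begin{proof}
Multiplication by $1/\delta$ maps $J^t$ into itself. Hence the proofs of Lemmas \ref{lem:explore} and \ref{lem:exploit} apply to $r_\delta^t$, with $g(\bm\lambda)=\delta^{-1}U^t(\f^{*,t};\bm\lambda)-U^t(\f^t;\bm\lambda)$. If the delay reductions are non-negative, both utilities at $\bm\mu^t$ lie in $[0,G]$, so $r_\delta^t\le G/\delta$. Lemma \ref{lem:mean} holds for any sampling rule, and the proof of Theorem \ref{thm:main} is unchanged.
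\end{proof}

This is \cite[Theorem 3]{source}, whose per-slot bound $G/\delta$ also presumes non-negative utilities.

\subsection{Contexts That Depend on Past Demand}\label{sec:adaptive}
Lemma \ref{lem:mean} uses that $p_n^t$ is not random. If contexts react to past demand, they may steer the ASP toward a hypercube with a poor estimate, and all hypercubes must be controlled at once. Only for this extension do we use a standard exponential bound.

\begin{theorem}[Reactive contexts]\label{thm:adaptive}
Let the contexts and delays depend arbitrarily on the past, and let the demands lie in $[0,\lmax]$. Then Theorems \ref{thm:main} and \ref{thm:delta} hold with $\nu=\lmax/2$ and with $\log T+4$ in place of $\log T+2$.
\end{theorem}
\begin{proof}
Write $\ell=\lmax$. Fix $t\ge2$, an SBS $n$ and any hypercube $p$, and let $S=S_{t-1}$ and $c=c_{t-1}$ be as in Lemma \ref{lem:mean}. Hoeffding's lemma \cite{hoeffding} states that $\E[e^{\eta\xi}]\le e^{\eta^2\ell^2/8}$ for real $\eta$ and a centered $\xi$ confined to an interval of length $\ell$. Applied conditionally in each slot, it gives $\E[\exp(\pm\eta S-\eta^2\ell^2c/8)]\le1$. Take $\eta=4t^{-\gamma}/\ell$. If $c\ge K(t)$ and $|S|>\ell t^{-\gamma}c$, one of the two exponents exceeds $2t^{-2\gamma}c\ge2\log t$. By Markov's inequality, this event has probability at most $2t^{-2}$.

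The expected number of slots $t\ge2$ in which it occurs for some $(n,p)$ is thus at most $2Nh_T^D$, and Lemma \ref{lem:explore} bounds the loss in each. Every other exploitation slot $t\ge2$ costs at most $N\dmax(b+\ell t^{-\gamma})$ by Lemma \ref{lem:exploit}. Since $\sum_{t\le T}t^{-\gamma}\le2T^{1-\gamma}$, the substitutions in the proof of Theorem \ref{thm:main} finish the argument.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that the regret bound of COERR follows from a count of exploration slots, a Lipschitz comparison and the variance recursion \eqref{eq:recursion}. The proof leaves the algorithm unchanged, accounts for its data-dependent sample sizes, and gives explicit constants. Since Lemma \ref{lem:mean} does not depend on the sampling rule, it may also shorten the analysis of other algorithms driven by a control function.

\appendices
\section{Realized-Demand Regret with Binding Caps}\label{app:cap}
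Without \eqref{eq:identity}, the regret measured with realized demands can be linear. Take $N=2$, $D=\alpha=L=B=1$, $F_n=\{0,1,2\}$, $w_n(f)=\lmax(f)=f$ and $d_0^t=\dmax=2$. The ASP can then rent one unit at one SBS. Both contexts equal $x^t=t/(t+1)$. The demand at SBS 1 is exactly $x^t$. The demand at SBS 2 is $2$ with probability $3/4$ and $0$ otherwise, independently over time. Let $\Delta_1^t(1)=1$ and $\Delta_2^t(1)=a_t=(x^{t-1}+x^t)/2$.

Since $a_t<x^t$, the Oracle rents SBS 1 and earns $x^t$. Renting SBS 2 earns $3a_t/4$ in expectation, which is smaller by at least $1/8$. Run COERR as in Theorem \ref{thm:main}. In an exploitation slot $t\ge2$ we have $\hat\lambda_1^t\le x^{t-1}<a_t$, so COERR rents SBS 2 whenever $\hat\lambda_2^t\ge1$. By Lemma \ref{lem:mean} and Markov's inequality, the probability of exploiting with $\hat\lambda_2^t<1$ is at most $2b+4\nu/\sqrt{K(t)}$, and these terms sum to $o(T)$. There are $o(T)$ exploration slots, and no decision beats the Oracle in expectation. The expected realized-demand regret is therefore at least $T/8-o(T)$.

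\section{The Term $AT^{1+\theta}$}\label{app:theta}
The proof in \cite{source} uses $\sum_{t\le T}t^\theta\le T^{1+\theta}$, which is false for $\theta<0$ and $T\ge2$. Its Theorem 1 can indeed fail for very negative $\theta$. Take $N=2$, $D=\alpha=B=\lmax=1$, $F_n=\{0,1\}$, unit prices, unit caps, $\Delta_n^t(1)=1$ and $d_0^t=\dmax=2$. Let the demands be the constants $1$ and $0$, and let the estimators always return $0$ and $1$, respectively. Assumption \ref{ass:pac} holds with $\sigma_n(\epsilon,\cdot)=\mathbf 1\{\epsilon<1\}$, and Assumption \ref{ass:holder} holds with $L=1/T$. With $h_T=1$ and $K(t)=t/(t+1)$, COERR explores twice and then always rents SBS 2, so $R(T)\ge T-2$.

Set $H(t)=4$ for $t<T$, $H(T)=1/T$ and $A=10\,T^{-1-\theta}$. The condition $2H(t)+2N\dmax b\le At^\theta$ holds for all $t\le T$ once $\theta$ is sufficiently negative. Yet the four terms of the printed bound are $4$, $32$, $12$ and $10$, whatever the value of $T$.

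\end{document}
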